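\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Vrule}{Voting Rule}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MA}{\textsc{Median Alternation}}

\title{Metric Distortion in Peer Selection on the Line:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{peer selection} on the line, $n$ agents rank one another by distance,
and a voting rule uses these rankings to elect $k$ of them. Under the
utilitarian additive social cost, Cembrano and Shahkarami state that the rule
\MA, which elects $k$ middle agents, has distortion at most
$\frac1k\big(2n+\chi-2\sqrt{n(n-k+\chi)}\big)$ for $n\ge k\ge2$, where
$\chi\in\{0,1\}$ is the parity of $n-k$.

We give a short, self-contained proof of this bound for every such pair
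$(n,k)$, except when $k=3$ and $n$ is even. The proof writes the metric as an
integral of metrics with three locations and completes a square. The exception
cannot be removed, because the stated bound is false there. For $k=3$ and even
$n\ge4$, we show that the distortion of the rule is exactly
$1+\frac{2}{3(n-1)}$ and that no deterministic rule does better.
\end{abstract}

\section{Introduction}

A voting rule sees how voters rank the candidates, but not how strongly they
feel about them. The \emph{distortion} of the rule, introduced by Procaccia and
Rosenschein~\cite{PR}, measures the resulting loss: it is the worst-case ratio
between the quality of the outcome and that of the best possible outcome. In
the metric version of the problem~\cite{ABEPS}, rankings arise from distances,
and voters want the winners to be close to them.

Cembrano and Shahkarami~\cite{CS} study this problem for \emph{peer selection},
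in which a group of $n$ agents elects $k$ of its own members. Their agents lie
on a line. Their main result for the \emph{utilitarian additive} social cost,
the sum of all distances between agents and committee members, concerns a rule
called \MA, which elects $k$ agents in the middle of the line. Theorem~1
of~\cite{CS} states that, for $n\ge k\ge 2$, the distortion of this rule is at
most
\begin{equation}\label{eq:bound}
  B(n,k)=\frac1k\Big(2n+\chi-2\sqrt{n(n-k+\chi)}\Big),
  \qquad \chi=(n-k)\bmod 2 .
\end{equation}

The argument in~\cite{CS} moves one group of co-located agents at a time,
showing that some direction of movement does not decrease the distortion. It
repeats this step until only two locations remain, and then maximizes the
resulting ratio by differentiation. We replace these steps with one integral
identity and one quadratic inequality.

\subsection{Our Contributions and Techniques}

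All results below concern the line metric and the utilitarian additive social
cost. They are summarized in Table~\ref{tab:results}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
$n\ge k\ge2$ & distortion of \MA & bound \eqref{eq:bound}\\
\midrule
$k\neq3$ or $n$ odd & at most $B(n,k)$ [T.~\ref{thm:upper}] & holds\\[3pt]
$k=3$ and $n$ even & exactly $1+\frac{2}{3(n-1)}$
  [T.~\ref{thm:upper}, \ref{thm:lower}] & fails for every deterministic rule\\
\bottomrule
\end{tabular}
\caption{Summary of our results.}
\label{tab:results}
\end{table}

\paragraph{A Short Proof.}
We prove the bound \eqref{eq:bound} for every pair $(n,k)$ for which it is
true. Place a median agent at $0$ and choose a threshold $y>0$. Send the agents
within distance $y$ of the median to $0$, and send the others to $-1$ or $1$
according to their side. Integrating over $y$ recovers the original metric, so
it is enough to treat these three locations. There, all costs are explicit.
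When $n-k$ is even, a one-line estimate finishes the proof. We need no
iterative procedure and no description of the optimal committee.

\paragraph{A Correction.}
When $n-k$ is odd, the rule fills its last seat by asking the median agent to
compare two candidates. Moving agents can reverse this comparison, and for this
reason the reduction to two locations in~\cite[Lemma~4]{CS} is not valid for
odd $n-k$. Our thresholds are symmetric about the median, so they preserve the
comparison. One additional case then establishes \eqref{eq:bound} for odd
$n-k$, unless $k=3$ and $n$ is even. For these remaining pairs we disprove
\eqref{eq:bound} and determine the correct value.

\subsection{Further Related Work}

\paragraph{Committees on the Line.}
Babashah et al.~\cite{BKSS} study the additive cost when voters and candidates
are separate, and obtain a distortion of roughly $\frac73$. In strategyproof
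facility location, Deligkas, Lotfi, and Voudouris~\cite{DLV} place $k$
facilities at agents around the median and prove an approximation ratio of at
most $2$ for the same objective as ours. Gruszecki and Anshelevich~\cite{GA}
analyze a median-based mechanism for a fixed set of feasible locations and
agents with different cost functions.

\paragraph{Decomposing Metrics.}
It is classical that a line metric is a nonnegative combination of cut
metrics~\cite{DL}. Our decomposition is this one, with the two cuts at equal
distance from the median kept together. Integration over distance thresholds
has also been used to bound metric distortion, notably by Charikar et
al.~\cite{CRWW}. The idea of using linearity to pass to instances with few
locations is already in~\cite{CS}, and our inequality~\eqref{eq:square} is an
algebraic form of the final maximization in their proof.

\section{Preliminaries}

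We write $[n]=\{1,\dots,n\}$ and $r^+=\max\{r,0\}$. The model is that
of~\cite{CS}.

\paragraph{Election.}
The agents are the elements of $[n]$, and each agent $a$ reports a linear order
$\succ_a$ on $[n]$. A \emph{committee} is a set of $k$ agents.

\paragraph{Line metric.}
A vector $x\in\RR^n$ assigns a position to each agent; positions may coincide.
It is \emph{consistent} with the profile $\succ$ if $b\succ_a b'$ implies
$|x_a-x_b|\le|x_a-x_{b'}|$. We only consider profiles that admit a consistent
vector.

\paragraph{Social cost.}
The \emph{cost} of an agent $b$ and the \emph{social cost} of a committee $T$
are
\[
  c(b)=\sum_{a\in[n]}|x_a-x_b|
  \qquad\text{and}\qquad
  \SC(T;x)=\sum_{b\in T}c(b).
\]

\paragraph{Voting rules and distortion.}
An \emph{$(n,k)$-voting rule} $f$ deterministically maps profiles to
committees. Its \emph{distortion} is the infimum of all $\rho\ge1$ such that
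$\SC(f(\succ);x)\le\rho\,\SC(T;x)$ for every profile $\succ$, every consistent
$x$, and every committee $T$.

\subsection{Computing the Order From an Election}

The rule needs the order of the agents on the line. That rankings reveal this
order is known~\cite{EF,BKSS,CS}; we spell out the argument sketched
in~\cite{CS}.

\begin{lemma}\label{lem:order}
Let $e$ be the agent ranked last by some agent $a$. Then every consistent
position vector is monotone along the order $\succ_e$.
\end{lemma}

\begin{proof}
No agent is farther from $a$ than $e$, so $e$ has the smallest or the largest
position. The order $\succ_e$ lists the agents by their distance from this
endpoint.
\end{proof}

We label the agents $1,\dots,n$ in this order. Reflecting the line if
necessary, we assume $x_1\le\dots\le x_n$. A \emph{median agent} is an agent
$m\in\{\lfloor\frac{n+1}2\rfloor,\lceil\frac{n+1}2\rceil\}$. When $n$ is even,
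our results hold for either choice of $m$.

\section{Utilitarian Additive Cost}

Fix $n\ge k\ge2$ and a median agent $m$, and let
$t=\lceil\frac{n-k}{2}\rceil$. Then $2t=n-k+\chi<n$. In this notation, the rule
of~\cite{CS} reads as follows.

\begin{Vrule}[\MA]
If $n-k$ is even, elect $\{t+1,\dots,n-t\}$. If $n-k$ is odd, elect
$\{t,\dots,n-t\}$ when $t\succ_m n+1-t$, and $\{t+1,\dots,n+1-t\}$ otherwise.
\end{Vrule}

\begin{theorem}\label{thm:upper}
Let $n\ge k\ge2$. If $k\ne3$ or $n$ is odd, the distortion of \MA\ for the
utilitarian additive social cost on the line is at most
\[
  B(n,k)=\frac1k\Big(2n+\chi-2\sqrt{n(n-k+\chi)}\Big).
\]
If $k=3$ and $n$ is even, it is at most $1+\frac{2}{3(n-1)}$.
\end{theorem}

\subsection{Upper Bound}

Let $\lambda=(\sqrt n-\sqrt{2t})^2$, so that $B(n,k)=1+\lambda/k$. For every
real $w$, we have
\begin{equation}\label{eq:square}
  (w-2t)(n-w)=\lambda w-\big(w-\sqrt{2tn}\big)^2\le\lambda w .
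\end{equation}

When $n-k$ is odd, reversing the labels and reflecting the line exchanges the
two outcomes of the rule and takes a median agent to a median agent. We may
therefore assume that the elected committee is
\[
  S=\{t+1-\chi,\dots,n-t\},
\]
and that $t\succ_m n+1-t$ if $\chi=1$. After a translation, every consistent
vector then satisfies
\[
  x_1\le\dots\le x_n,\qquad x_m=0,\qquad\text{and}\qquad
  |x_t|\le|x_{n+1-t}|\ \text{ if }\chi=1 .
\]
We call any vector with these three properties \emph{admissible}. From now on,
$S$ is fixed and the rankings play no role. The first step is to pass to three
locations.

\begin{lemma}\label{lem:layers}
Let $T$ be a committee and $\rho\ge1$. If $\SC(S;x)\le\rho\,\SC(T;x)$ holds for
all admissible $x\in\{-1,0,1\}^n$, then it holds for all admissible
$x\in\RR^n$.
\end{lemma}

\begin{proof}
Let $x$ be admissible. For $y>0$, set $x^y_a=\operatorname{sign}(x_a)$ if
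$|x_a|>y$, and $x^y_a=0$ otherwise. The map $x_a\mapsto x_a^y$ is odd and
nondecreasing, so $x^y$ is admissible. Since $x_a=\int_0^\infty x^y_a\,dy$ and
all these vectors are sorted,
\[
  |x_a-x_b|=\int_0^\infty|x_a^y-x_b^y|\,dy\qquad\text{for all }a,b\in[n].
\]
Hence the social cost of any committee under $x$ is the integral of its social
cost under $x^y$. Integrating the assumed inequality proves the lemma.
\end{proof}

The second step is to compare committees on three locations. Let
$\mu=\max\{\lambda,\frac{k-1}{n-1}\}$ if $n$ is even and $k$ is odd, and let
$\mu=\lambda$ otherwise.

\begin{lemma}\label{lem:three}
For every admissible $x\in\{-1,0,1\}^n$ and every committee $T$, we have
$\SC(S;x)\le(1+\mu/k)\,\SC(T;x)$.
\end{lemma}

\begin{proof}
Suppose that $i$ agents are at $-1$ and $j$ agents are at $1$, and let $z=i+j$.
Since $x_m=0$, we have $i,j\le n/2$. The cost of an agent is
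\[
  z+(n-2i)\ \text{ at }-1,\qquad
  z\ \text{ at }0,\qquad
  z+(n-2j)\ \text{ at }1 .
\]
Thus $\SC(T;x)\ge kz$, and it suffices to prove that
$D:=\SC(S;x)-\SC(T;x)\le\mu z$.

\medskip\noindent\textbf{Case 1: $\chi=0$ or $i<t$.}
The committee $S$ has at most $(i-t)^+$ members at $-1$ and at most $(j-t)^+$
members at $1$. By \eqref{eq:square} with $w=2i$ and with $w=2j$,
\[
  D\le\SC(S;x)-kz\le(i-t)^+(n-2i)+(j-t)^+(n-2j)
   \le\lambda i+\lambda j=\lambda z .
\]

\noindent\textbf{Case 2: $\chi=1$ and $i\ge t$.}
Here $x_t=-1$. Admissibility and $n+1-t>n/2\ge i$ give $x_{n+1-t}=1$, so
$j\ge t$ as well. Hence $S=\{t,\dots,n-t\}$ consists of all agents at $0$,
together with $i-t+1$ agents at $-1$ and $j-t$ agents at $1$.

Let $p=\min\{i,j\}$ and $\delta=|i-j|$, so that $z=2p+\delta$. The costs at the
two outer locations are $\gamma$ and $\gamma+2\delta$ for some $\gamma\ge z$,
and the more expensive location holds $p$ agents. Every agent in $T\setminus S$
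is at an outer location and so costs at least $\gamma$. Every agent in
$S\setminus T$ costs at most $\gamma$, apart from at most $p-t+1$ agents that
cost $\gamma+2\delta$. As $|S\setminus T|=|T\setminus S|$,
\[
  D\le2\delta(p-t+1)=\delta\,(z-2t+2-\delta).
\]
Moreover, $t\le i,j\le n/2$ implies $\delta\le z-2t$ and $\delta\le n-z$.
Therefore:
\begin{itemize}
\item If $\delta=0$, then $D\le0$.
\item If $\delta\ge2$, then $D\le\delta(z-2t)\le(n-z)(z-2t)\le\lambda z$ by
  \eqref{eq:square}.
\item If $\delta=1$ and $n-z\ge2$, then
  $D\le z-2t+1\le(n-z)(z-2t)\le\lambda z$ by \eqref{eq:square}.
\item If $\delta=1$ and $n-z=1$, then $n=2p+2$ is even, so $k$ is odd, and
  $D\le n-2t=k-1=\frac{k-1}{n-1}\,z\le\mu z$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:layers} and~\ref{lem:three}, the distortion is at most
$1+\mu/k$. This equals $B(n,k)$ whenever $\mu=\lambda$, so it remains to
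consider even $n$ and odd $k$. In this case,
\[
  \lambda=\frac{(k-1)^2}{\sigma^2},\qquad\text{where }
  \sigma=\sqrt n+\sqrt{n-k+1}.
\]
If $k\ge5$, then $\sigma^2\le2(2n-k+1)\le4(n-1)\le(k-1)(n-1)$, so
$\mu=\lambda$. If $k=3$, then $\sigma^2>n+(n-2)=2(n-1)$, so
\begin{equation}\label{eq:k3}
  \lambda<\frac{2}{n-1}=\mu ,
\end{equation}
and $1+\mu/k=1+\frac{2}{3(n-1)}$.
\end{proof}

An earlier version of~\cite{CS} uses $t'=\lfloor\frac{n-k}2\rfloor$, always
elects $\{t'+1,\dots,t'+k\}$, and states the bound
$\frac2k\big(n-\sqrt{2nt'}\big)$. That statement follows from the argument of
Lemma~\ref{lem:layers} and Case~1 alone, with $t'$ in place of $t$. Indeed,
this committee lies in $\{t'+1,\dots,n-t'\}$, so its distortion is at most
$1+\frac1k(\sqrt n-\sqrt{2t'})^2$, and this is at most the stated bound because
$k+2t'\le n$.

\subsection{An Impossibility Result for $k=3$}

The last configuration in Case~2 shows why the exception in
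Theorem~\ref{thm:upper} is necessary: the rankings cannot distinguish it from
its mirror image.

\begin{theorem}\label{thm:lower}
For every even $n\ge4$, every deterministic $(n,3)$-voting rule has distortion
at least $1+\frac{2}{3(n-1)}$ for the utilitarian additive social cost on the
line. This value is strictly larger than $B(n,3)$.
\end{theorem}

\begin{proof}
Split the agents into consecutive groups $A_1,A_2,A_3,A_4$ of sizes
$\frac n2-1$, $1$, $1$, and $\frac n2-1$. The following table defines a
profile, with an arbitrary order inside each group, and two position vectors
$x$ and $x'$. Both vectors are consistent with the profile.
\[
\begin{array}{cccc}
\toprule
\text{group}&\text{ranking of its members}&x&x'\\
\midrule
A_1&A_1\succ A_2\succ A_3\succ A_4&-1&-1\\
A_2&A_2\succ A_1\succ A_3\succ A_4&\phantom{-}0&-1\\
A_3&A_3\succ A_4\succ A_2\succ A_1&\phantom{-}1&\phantom{-}0\\
A_4&A_4\succ A_3\succ A_2\succ A_1&\phantom{-}1&\phantom{-}1\\
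\bottomrule
\end{array}
\]
As $|A_2\cup A_3|=2$, the elected committee meets $A_1$ or $A_4$. Under $x$,
each agent in $A_1$ costs $n+1$, and each of the other $\frac n2+1\ge3$ agents
costs $n-1$. A committee that meets $A_1$ thus has social cost at least $3n-1$,
whereas the optimum is $3n-3$. The same holds for $A_4$ under $x'$. The
distortion is therefore at least $\frac{3n-1}{3n-3}=1+\frac2{3(n-1)}$, which
exceeds $B(n,3)=1+\lambda/3$ by \eqref{eq:k3}.
\end{proof}

For $n=4$, the lower bound is $\frac{11}{9}\approx1.222$, while
$B(4,3)\approx1.114$. This example does not depend on ties: for small
$\varepsilon>0$, the positions $(-1,-\varepsilon,1,1+\varepsilon)$ and their
mirror image induce the same profile with all preferences strict, and the ratio
tends to $\frac{11}9$ as $\varepsilon\to0$. It also shows that two locations do
not capture the worst case. With $n=4$, $k=3$, and only two locations, the rule
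is always optimal: on a three-to-one split it elects the three co-located
agents, and on an even split all agents have the same cost.

\section{Discussion}

We have proved the bound of Cembrano and Shahkarami for all $n\ge k\ge2$ except
$k=3$ with even $n$, where it is false and where \MA\ is nevertheless an
optimal deterministic rule. For odd $n-k$, the third location in our reduction
is what records the choice made by the median agent.

We do not claim that $B(n,k)$ is attained in general. Inequality
\eqref{eq:square} is strict unless $w=\sqrt{2tn}$, and there may be no
committee of social cost as low as $kz$. Our argument also does not address the
$q$-cost and egalitarian objectives of~\cite{CS}, since
Lemma~\ref{lem:layers} relies on the social cost being linear in the distances.

\end{document}
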